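\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Fscr}{\mathcal{F}}
\newcommand{\Nscr}{\mathcal{N}}
\newcommand{\Rscr}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Worst Case Efficiency of Incentive-Based Solution Concepts in Shared-Constraint Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-player shared-constraint games in which each player chooses a scalar consumption, utilities increase in own consumption, aggregate utility is concave, nonnegative and nondecreasing, and the constraint is a compact convex set with free disposal. For a single resource, Kulkarni showed that the generalized Nash equilibrium (GNE) and the variational equilibrium (VE) both have worst case efficiency zero, although the VE is efficient when there are no net externalities. We consider all incentive-based solution concepts, that is, all deterministic or randomized rules that see only the constraint and the players' own marginal utilities. Classes of games are defined by restricting the ratios of social to private marginal utility. Given any family of such classes and a target efficiency for each, we find a necessary and sufficient condition for one concept to meet all the targets. Whenever it holds, a refinement of the GNE meets them. For a single resource, efficiency $\rho'$ without net externalities is compatible with efficiency $\rho_0\le\rho'$ over all games if and only if $\rho'+(N-1)\rho_0\le1$. If the ratios agree across players up to a factor $\kappa$, the worst case efficiency of the VE on a single resource is $1/\kappa$, and that of the best incentive-based concept is $1/N+(1-1/N)/\kappa$.
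\end{abstract}

\section{Introduction}
In a shared-constraint game, players choose their strategies noncooperatively, but the tuple of their choices has to lie in a set common to all of them. Such games describe users who draw on limited resources, for instance the links of a network, with no auctioneer to divide the resources among them. They typically have a continuum of generalized Nash equilibria (GNE), and it is customary to select the variational equilibria (VE), at which all players face the same shadow prices. We judge a selection by its \emph{efficiency}, the fraction of the largest feasible aggregate utility that it delivers.

Kulkarni~\cite{kulkarni19} studied the GNE and the VE for a single resource, over a class $\Fscr$ of games with concave and nondecreasing aggregate utility. His main theorem says that both have worst case efficiency zero. He also found a subclass $\Fscr'$, consisting of the games without net externalities, on which the VE is always efficient while the worst case efficiency of the GNE is still zero. These results concern two concepts and two classes. They do not say whether another refinement of the GNE would do better, what it would lose on $\Fscr'$ in return, or what happens between $\Fscr'$ and $\Fscr$.

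We answer these questions for all \emph{incentive-based} solution concepts. These are the rules, possibly randomized, that use only the constraint and the marginal utility of each player for its own consumption. The GNE, the VE, normalized equilibria and equilibria under tolls are all of this kind. We keep the scalar strategies and the assumptions on utilities of~\cite{kulkarni19}, and allow any compact convex constraint with free disposal and nonempty interior. A class of games is described by the values allowed for its \emph{wedge}, the vector of ratios of social to private marginal utility.

Our main result takes an arbitrary family of such classes, with a target efficiency for each, and decides whether a single incentive-based concept meets all the targets. This is so exactly when the constraint set is closed under a certain averaging operation, and in that case a deterministic refinement of the GNE suffices (Theorem~\ref{thm:main}). For a single resource the condition is one explicit inequality, and this inequality is sufficient on every other constraint (Theorem~\ref{thm:gamma}). In particular, if the wedge ranges over a set $\Rscr$ containing a nonzero vector, the best worst case efficiency on a single resource is
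\begin{equation}\label{eq:rhostar}
\rho^*(\Rscr)=\Bigg(\sup_{q>0}\ \sum_{j=1}^N\ \sup_{r\in\Rscr\setminus\{0\}}\frac{r_jq_j}{r^Tq}\Bigg)^{-1}.
\end{equation}

This strengthens the theorem of~\cite{kulkarni19} in two ways. First, the zero extends far beyond the VE. On a single resource, every incentive-based concept that is efficient on $\Fscr'$ has worst case efficiency zero on $\Fscr$, and no such concept improves on the VE over any class defined by wedges. Second, the zero disappears once some efficiency on $\Fscr'$ is given up, and we obtain the optimal guarantees. The following values are exact for a single resource. The first two entries for the VE are those of~\cite{kulkarni19}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Class of games & VE & Best incentive-based concept\\ \hline
No net externalities ($\Fscr'$) & $1$ & $1$\\
All games ($\Fscr$) & $0$ & $1/N$\\
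Wedges equal up to a factor $\kappa$ & $1/\kappa$ & $1/N+(1-1/N)/\kappa$\\
Wedges equal within each of $d\ge2$ given groups & $0$ & $1/d$
\end{tabular}
\end{center}
The optimal concept depends on the class, but it needs no knowledge of the externalities in the game at hand. On a network, the guarantee in the third row holds with $N$ replaced by the number of users of the busiest link.

Section~\ref{sec:prelim} contains the model, and Section~\ref{sec:past} discusses earlier work. The main results are in Section~\ref{sec:worst}. Section~\ref{sec:best} treats the concepts that are efficient on $\Fscr'$ and the games in which the VE is efficient. Section~\ref{sec:remedy} derives the optimal remedies for zero efficiency, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $\Nscr=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ chooses $x_i\in\Real$ and has utility $\varphi_i:\Real^N\to\Real$. We write $x^{-i}$ for the strategies of the others, $\Phi=(\varphi_1,\dots,\varphi_N)$ for the game and $\Theta=\sum_i\varphi_i$ for the aggregate utility. Inequalities between vectors, including strict ones, and maxima of two vectors are componentwise. The componentwise product is $r\circ c$, the unit vectors are $e_j$, and $\one=\sum_je_j$. We set $1/\infty=0$.

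A \emph{shared constraint} is a compact convex set $\Cbb\subset\Real^N_+$ with nonempty interior and free disposal: $0\le y\le x\in\Cbb$ implies $y\in\Cbb$. The case studied in~\cite{kulkarni19} is the \emph{single resource} of capacity $C>0$,
$$\Cbb=\{x\ge0\mid \one^Tx\le C\}.$$
A \emph{network} is a set $\{x\ge0\mid Ax\le b\}$, where $b>0$ and $A$ is a nonnegative matrix without zero rows or columns. The users of link $\ell$ form the set $J_\ell=\{j\mid A_{\ell j}>0\}$. The network is \emph{uniform} if $A$ has entries in $\{0,1\}$ and all entries of $b$ equal $C$.

Given $\Cbb$, let $\Fscr$ be the class of games that satisfy the following assumption, taken from~\cite{kulkarni19}.

\begin{assumption}\label{as}
Each $\varphi_i$ is continuously differentiable, is concave and strictly increasing in $x_i$, and has $\varphi_i(0)\ge0$. The function $\Theta$ is concave, and $\nabla\Theta\ge0$ on $\Cbb$.
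\end{assumption}

Put $g_i(x)=\nabla_i\varphi_i(x)$ and $F=-g$. A concave strictly increasing function on $\Real$ has a positive derivative, so $g>0$.

\begin{definition}[GNE and VE]
A point $x\in\Cbb$ is a GNE if, for each $i$, $x_i$ maximizes $\varphi_i(\cdot,x^{-i})$ over $\{y_i\mid (y_i,x^{-i})\in\Cbb\}$. It is a VE if $F(x)^T(z-x)\ge0$ for all $z\in\Cbb$.
\end{definition}

A VE exists, since a variational inequality with a continuous map on a nonempty compact convex set has a solution, and every VE is a GNE~\cite{facchinei07}. By strict monotonicity, $x\in\Cbb$ is a GNE exactly when no single coordinate of $x$ can be raised within $\Cbb$.

Let $\Theta^*=\max_\Cbb\Theta$. An \emph{outcome} is a probability distribution on $\Cbb$, and points are identified with point masses. The \emph{efficiency} of an outcome is the expectation of $\Theta$ divided by $\Theta^*$, and is taken to be $1$ if $\Theta^*=0$. It lies in $[0,1]$.

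\begin{definition}[Incentive-based solution concept]
A solution concept $S$ on $\Cbb$ assigns a nonempty set $S(\Phi)$ of outcomes to each $\Phi\in\Fscr$. It is incentive-based if $S(\Phi)$ depends on $\Phi$ only through the map $F$. It is a refinement of the GNE if each member of $S(\Phi)$ is a GNE of $\Phi$.
\end{definition}

Two games have the same $F$ exactly when, for each $i$, the two utilities of player $i$ differ by a function of $x^{-i}$. Such games are strategically equivalent~\cite{moulin78,candogan11}: every unilateral deviation yields the same gain in both. Thus the GNE, the VE and Rosen's normalized equilibria with fixed weights~\cite{rosen65} are incentive-based. So are the equilibria under any tolls or reserve prices computed from $F$ and $\Cbb$, provided they exist. Some restriction of this sort is needed, because a rule that sees $\Theta$ can just select an efficient GNE.

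The \emph{wedge} of a game at $x\in\Cbb$ is the vector $w(x)\in\Real^N_+$ with
$$w_i(x)=\frac{\nabla_i\Theta(x)}{\nabla_i\varphi_i(x)},\qquad\mbox{so that}\qquad\nabla\Theta(x)=w(x)\circ g(x).$$
For $\Rscr\subseteq\Real^N_+$ and $\kappa\in[1,\infty]$ define
$$\Fscr(\Rscr)=\{\Phi\in\Fscr\mid w(x)\in\Rscr\ \ \forall x\in\Cbb\},\qquad
\Rscr_\kappa=\{r\ge0\mid \min_ir_i\ge\max_ir_i/\kappa\}.$$
Then $\Fscr=\Fscr(\Rscr_\infty)$. The class $\Fscr'=\Fscr(\{\one\})$ is given by the identity $F=-\nabla\Theta$ of~\cite[Theorem 5.1]{kulkarni19}, imposed on $\Cbb$.

\begin{definition}[Worst case efficiency and specifications]
For nonempty $\Rscr$, the worst case efficiency $\underline\rho_S(\Rscr)$ is the infimum of the efficiencies of the outcomes in $S(\Phi)$, over all $\Phi\in\Fscr(\Rscr)$. A specification is any family of pairs $(\Rscr_\alpha,\rho_\alpha)$ with $\emptyset\ne\Rscr_\alpha\subseteq\Real^N_+$ and $\rho_\alpha\in[0,1]$. A concept $S$ meets it if $\underline\rho_S(\Rscr_\alpha)\ge\rho_\alpha$ for all $\alpha$. It is attainable on $\Cbb$ if some incentive-based concept meets it.
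\end{definition}

With a specification we associate the \emph{target function}
$$\rho(r)=\sup\{\rho_\alpha\mid r\in\Rscr_\alpha\},\qquad r\in\Real^N_+,$$
where $\sup\emptyset=0$. No regularity of $\rho$ or of the sets $\Rscr_\alpha$ is assumed.

\section{Relation to past work}\label{sec:past}
The idea that inefficiency comes from a gap between private and social marginal values goes back to Pigou~\cite{pigou20}. Its measurement by a worst case ratio was popularized by Koutsoupias and Papadimitriou~\cite{koutsoupias99}. Shared-constraint games were introduced by Rosen~\cite{rosen65}, and the case for the VE as a refinement of the GNE was made by Kulkarni and Shanbhag~\cite{kulkarni12}.

\subsection{Relation to work on the GNE and the VE}
The closest work is~\cite{kulkarni19}. Its Theorems 4.4 and 5.4 are the zero efficiency results recalled above, and its Theorem 4.3 reduces the worst case of the VE to linear games. Its remedies bound $\nabla\Theta$ above and below, change the welfare function, or impose a reserve price on games in $\Fscr'$. It does not ask which concept is best, and we know of no later work that does so in this model.

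Hall et al.~\cite{hall25,hall26} observe that the VE presupposes comparable units of utility, and propose to select a GNE by optimizing a fairness metric. Their rules use the entire cost functions and are in general not incentive-based.

\subsection{Relation to mechanism and utility design}
Johari and Tsitsiklis~\cite{johari04} proved that proportional allocation has worst case efficiency $3/4$ when each utility depends only on own consumption. Their linearization argument, in the form given to it in~\cite{kulkarni19}, is our Lemma~\ref{lem:lin}. In utility design~\cite{paccagnan20}, optimal guarantees are computed for a designer who knows the welfare and chooses the incentives. Here the incentives are given and the welfare is partly unknown. Bounds for congestion games whose players optimize distorted costs appear in~\cite{brown17,meir18}, and the easy lower bound for the VE in Theorem~\ref{thm:ve} is in their spirit.

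\subsection{Relation to robust optimization and universal coding}
For a fixed constant map $F$ and linear utilities, our selection problem is one of relative robust optimization~\cite{kouvelis97}. For fixed $q$, the sum in~\eqref{eq:rhostar} is the Shtarkov sum~\cite{shtarkov87} of the probability vectors $r\circ q/r^Tq$. Reciprocals of such sums also arise as max-min ratios in portfolio selection~\cite{ordentlich98}. To reach this sum we pass between a nonnegative matrix and its transpose by means of a Perron vector, a device familiar from uplink--downlink duality~\cite{viswanath03}. The bound of the trace of a stochastic matrix by its rank, used in Section~\ref{sec:remedy}, is standard; see~\cite{matsumoto18} for a related dimension bound.

\section{Worst Case Efficiency}\label{sec:worst}
This section characterizes the attainable specifications. We begin with a restatement of~\cite[Lemma 4.1]{kulkarni19}.

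\begin{lemma}\label{lem:lin}
Let $\Phi\in\Fscr$, $x\in\Cbb$ and $\sigma\in[0,1]$. If $\nabla\Theta(x)^Tx\ge\sigma\nabla\Theta(x)^Tz$ for all $z\in\Cbb$, then $x$ has efficiency at least $\sigma$.
\end{lemma}
\begin{IEEEproof}
By concavity, $\eta:=\Theta(x)-\nabla\Theta(x)^Tx\ge\Theta(0)\ge0$. By concavity again, $\sigma\Theta(z)\le\sigma\eta+\sigma\nabla\Theta(x)^Tz\le\eta+\nabla\Theta(x)^Tx=\Theta(x)$ for all $z\in\Cbb$.
\end{IEEEproof}

\subsection{Attainable efficiencies on a general constraint}
Fix a specification with target function $\rho$. An incentive-based concept cannot see the wedge, so we ask that the hypothesis of Lemma~\ref{lem:lin} hold for all wedges at once, each at its own target. This gives a \emph{hedged variational inequality}:
\begin{equation}
\boxed{\ \mbox{Find } x\in\Cbb \mbox{ such that } (r\circ F(x))^T(\rho(r)z-x)\ge0\quad\forall z\in\Cbb,\ \forall r\in\Real^N_+.\ }\tag{HVI}
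\end{equation}
Let $S_\rho(\Phi)$ be the set of GNEs $y$ such that $y\ge x$ for some solution $x$ of (HVI). If the specification consists of the single pair $(\{\one\},1)$, then (HVI) is the usual variational inequality and $S_\rho$ is the VE. For more demanding specifications (HVI) may have no solution. The following operation governs when it has one.

\begin{definition}[Blend]
Take finitely many points $z^t\in\Real^N_+$, vectors $r^t\in\Real^N_+$ and weights $\mu_t>0$ such that $\bar r:=\sum_t\mu_tr^t>0$. The vector $v$ with
\begin{equation}\label{eq:blend}
v_j=\frac{1}{\bar r_j}\sum_t\mu_t\,\rho(r^t)\,r^t_j\,z^t_j,\qquad j\in\Nscr,
\end{equation}
is called a blend of the points $z^t$, with terms $(r^t,z^t)$.
\end{definition}

A blend averages the discounted points $\rho(r^t)z^t$ with weights that may differ between coordinates, so it can leave a convex set. We can now state the main result. Its proof is in the Appendix.

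\begin{theorem}\label{thm:main}
For every shared constraint $\Cbb$ and every specification, the following are equivalent.
\begin{enumerate}
\item[(a)] The specification is attainable on $\Cbb$.
\item[(b)] Every blend of points of $\Cbb$ lies in $\Cbb$.
\item[(c)] (HVI) has a solution for every $\Phi\in\Fscr$, and $S_\rho$ is an incentive-based refinement of the GNE that meets the specification.
\end{enumerate}
If (b) fails, every incentive-based concept violates the specification on some game with linear utilities.
\end{theorem}

In particular, no guarantee is gained by randomizing or by selecting allocations that are not equilibria.

\subsection{Attainable efficiencies on a single resource and on networks}
For linear constraints, condition (b) can be evaluated. For nonzero $q\ge0$ and nonempty $J\subseteq\Nscr$ put
\begin{equation}\label{eq:gamma}
D_j(q)=\sup_{r\ge0,\ r^Tq>0}\rho(r)\frac{r_jq_j}{r^Tq},\qquad
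\Gamma_J=\sup_{q\in\Delta_J}\sum_{j\in J}D_j(q),
\end{equation}
where $\Delta_J$ is the set of probability vectors with support exactly $J$. Note that $D_j(q)\in[0,1]$, and that it is unchanged when $q$ is multiplied by a positive number. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:half}
Let $a\in\Real^N_+$ have nonempty support $J$.
\begin{enumerate}
\item[(i)] Every blend $v$ of points of $\{z\ge0\mid a^Tz\le1\}$ satisfies $a^Tv\le\Gamma_J$.
\item[(ii)] The supremum of $a^Tv$ over blends of the points $0$ and $e_j/a_j$, $j\in J$, equals $\Gamma_J$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:gamma}
Fix a specification.
\begin{enumerate}
\item[(i)] It is attainable on the single resource if and only if $\Gamma_\Nscr\le1$.
\item[(ii)] If $\Gamma_\Nscr\le1$, it is attainable on every shared constraint.
\item[(iii)] It is attainable on a network if $\Gamma_{J_\ell}\le1$ for every link $\ell$. On a uniform network this condition is also necessary.
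\end{enumerate}
In particular, if $\Rscr$ contains a nonzero vector, the maximum of $\underline\rho_S(\Rscr)$ over incentive-based concepts on the single resource exists and is given by~\eqref{eq:rhostar}.
\end{theorem}
\begin{IEEEproof}
We check condition (b) of Theorem~\ref{thm:main}. For (iii), apply Lemma~\ref{lem:half}(i) to each link, with $a_j=A_{\ell j}/b_\ell$. On a uniform network the points $e_j/a_j=Ce_j$ lie in $\Cbb$, so Lemma~\ref{lem:half}(ii) gives necessity. Part (i) is the case of one link.

For (ii), we use the representation
\begin{equation}\label{eq:rep}
\Cbb=\{v\ge0\mid a^Tv\le1\mbox{ for all }a>0\mbox{ with }\max_{z\in\Cbb}a^Tz=1\},
\end{equation}
which is verified at the start of the Appendix, and apply Lemma~\ref{lem:half}(i) to each such $a$.

Finally, for the specification consisting of one pair $(\Rscr,\rho_0)$, the number $\Gamma_\Nscr$ is $\rho_0$ times the supremum in~\eqref{eq:rhostar}, and that supremum lies in $[1,N]$.
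\end{IEEEproof}

Thus the single resource of~\cite{kulkarni19} is the hardest shared constraint, for every specification.

\section{Best Case Efficiency}\label{sec:best}
The VE has efficiency one on $\Fscr'$. We now determine what this property implies on other classes, and then how far beyond $\Fscr'$ it persists.

\subsection{Concepts that are efficient without externalities}
For a set $\Rscr\subseteq\Real^N_+$ containing a nonzero vector, let
$$\vartheta(\Rscr)=\inf_{r\in\Rscr\setminus\{0\}}\frac{\min_ir_i}{\max_ir_i}.$$

\begin{theorem}\label{thm:ve}
Let $\Rscr$ contain a nonzero vector. On every shared constraint, $\underline\rho_{\rm VE}(\Rscr)\ge\vartheta(\Rscr)$. On the single resource, every incentive-based concept $S$ that is efficient on $\Fscr'$ satisfies
$$\underline\rho_S(\Rscr)\le\underline\rho_{\rm VE}(\Rscr)=\vartheta(\Rscr).$$
\end{theorem}
\begin{IEEEproof}
Let $x$ be a VE of a game in $\Fscr(\Rscr)$ and let $r=w(x)$. For $z\in\Cbb$,
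$$\nabla\Theta(x)^Tx\ge(\min_ir_i)\,g(x)^Tx\ge(\min_ir_i)\,g(x)^Tz\ge\vartheta(\Rscr)\nabla\Theta(x)^Tz .$$
Lemma~\ref{lem:lin} gives the first claim. In particular the VE is efficient on $\Fscr'$.

Now let $\rho_0=\underline\rho_S(\Rscr)$. The concept $S$ meets the specification formed by $(\{\one\},1)$ and $(\Rscr,\rho_0)$. By Theorem~\ref{thm:gamma}(i),
$$\sum_jq_j\max\Big\{1,\frac{\rho_0r_j}{r^Tq}\Big\}\le1\qquad\forall q\in\Delta_\Nscr,\ \forall r\in\Rscr\setminus\{0\}.$$
The $q_j$ are positive and sum to one, so $\rho_0\max_jr_j\le r^Tq$. Letting $q$ concentrate on a smallest coordinate of $r$ gives $\rho_0\le\vartheta(\Rscr)$. This applies to the VE as well.
\end{IEEEproof}

We have $\vartheta(\Rscr_\kappa)=1/\kappa$. The case $\kappa=\infty$, $S={\rm VE}$ is the zero worst case efficiency of~\cite[Theorem 4.4]{kulkarni19}. Theorem~\ref{thm:ve} also supports the choice of the VE: among incentive-based concepts that are efficient on $\Fscr'$, it is optimal on the single resource for all classes $\Fscr(\Rscr)$ simultaneously.

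\subsection{Games in which the VE is efficient}
Membership of $\Fscr'$ is sufficient for every VE to be efficient, but it is not necessary, as noted in~\cite{kulkarni19}. An exact condition is available if efficiency is required to survive a tightening of the constraint.

\begin{theorem}
Let $\Phi\in\Fscr$. Every VE of $\Phi$ on every shared constraint $\Cbb'\subseteq\Cbb$ is efficient for $\Cbb'$ if and only if $\Phi\in\Fscr(\Rscr_1)$, that is, $w_1(x)=\dots=w_N(x)$ for all $x\in\Cbb$.
\end{theorem}
\begin{IEEEproof}
Sufficiency follows from Theorem~\ref{thm:ve}. Conversely, let $x$ be interior to $\Cbb$. Then $\Cbb'=\{z\in\Cbb\mid g(x)^Tz\le g(x)^Tx\}$ is a shared constraint, and $x$ is a VE on it. Near $x$ the set $\Cbb'$ is a half-space, so efficiency of $x$ forces $\nabla\Theta(x)$ to be a multiple of $g(x)$. Hence $w(x)\in\Rscr_1$, and this extends to the boundary of $\Cbb$ by continuity.
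\end{IEEEproof}

\section{Optimal remedies for zero worst case efficiency}\label{sec:remedy}
We now drop the requirement of full efficiency on $\Fscr'$. By Theorem~\ref{thm:main}, every guarantee shown below to be attainable is delivered by a refinement of the GNE.

\subsection{Giving up efficiency on $\Fscr'$}
Let $\bar x_j=\max_{z\in\Cbb}z_j$ be the most that player $j$ can consume.

\begin{theorem}\label{thm:trade}
Let $0\le\rho_0\le\rho'\le1$. Efficiency $\rho'$ on $\Fscr'$ and efficiency $\rho_0$ on $\Fscr$ are simultaneously attainable on $\Cbb$ if and only if $\max\{\rho'z,\rho_0\bar x\}\in\Cbb$ for all $z\in\Cbb$. On the single resource this condition is
$$\rho'+(N-1)\rho_0\le1.$$
\end{theorem}
\begin{IEEEproof}
Here $\rho(\one)=\rho'$ and $\rho(r)=\rho_0$ for $r\ne\one$. In a blend $v$ of points of $\Cbb$, convexity lets us merge the terms with $r^t=\one$ into one term $(\one,z)$ with $z\in\Cbb$. Put $z=0$ if there are none. Each $v_j$ is then an average of $\rho'z_j$ and of numbers not exceeding $\rho_0\bar x_j$. So $v\le\max\{\rho'z,\rho_0\bar x\}$, and the condition implies $v\in\Cbb$ by free disposal.

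Conversely, given $z\in\Cbb$, blend the term $(\one,z)$ of weight $1$ with the terms $(e_j,\bar x_je_j)$ of weight $M$, for those $j$ with $\rho_0\bar x_j>\rho'z_j$. As $M\to\infty$ the blend tends to $\max\{\rho'z,\rho_0\bar x\}$. Since $\Cbb$ is closed, Theorem~\ref{thm:main} gives the first claim.

On the single resource, the convex nondecreasing function $\sum_j\max\{\rho'z_j,\rho_0C\}$ is largest at the vertices $Ce_k$, where it equals $C(\rho'+(N-1)\rho_0)$.
\end{IEEEproof}

On the single resource, the VE sits at the end $(\rho',\rho_0)=(1,0)$ of this frontier, and equal division sits at the end $(1/N,1/N)$. No system of tolls or reserve prices computed from $F$ can guarantee $1-\varepsilon$ on $\Fscr'$ and more than $\varepsilon/(N-1)$ on $\Fscr$.

\subsection{Externalities of bounded size or dimension}
Much more can be guaranteed when the wedge has few degrees of freedom or each link has few users. For $u\ge1$ and $\kappa\in[1,\infty]$ let
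$$\gamma(u,\kappa)=\frac1u+\Big(1-\frac1u\Big)\frac1\kappa .$$

\begin{theorem}\label{thm:dim}
Let $\kappa\in[1,\infty]$.
\begin{enumerate}
\item[(i)] Let $V\subseteq\Real^N$ be a linear subspace of dimension $d$ containing $\one$. On every shared constraint, efficiency $\gamma(d,\kappa)$ is attainable over $\Fscr(V\cap\Rscr_\kappa)$. On the single resource this is optimal if $V$ consists of the vectors that are constant on each block of a partition of $\Nscr$ into $d$ blocks. In particular, $\rho^*(\Rscr_\kappa)=\gamma(N,\kappa)$.
\item[(ii)] On a network with $n=\max_\ell|J_\ell|$, efficiency $\gamma(n,\kappa)$ is attainable over $\Fscr(\Rscr_\kappa)$. On a uniform network this is optimal.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Fix $q\in\Delta_\Nscr$. The set $\{r\in V\mid r\ge0,\ r^Tq=1\}$ is compact and contains $\one$. Let $r^j$ maximize the $j$th coordinate over it, and put $u_j=r^j_j\ge1$. The matrix with entries $r^j_kq_k$ is stochastic and has rank at most $d$. It therefore has at most $d$ nonzero eigenvalues, counted with multiplicity, each of modulus at most one. Taking its trace gives
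$$\sum_jq_ju_j\le d .$$
Let $r\in V\cap\Rscr_\kappa$ be nonzero and fix $j$. The vector $s=r-(r_j/\kappa)\one$ is nonnegative and lies in $V$, so $s_j\le u_js^Tq$. This rearranges to
$$\frac{r_j}{r^Tq}\le\frac{u_j}{1-1/\kappa+u_j/\kappa}=\frac1{\gamma(u_j,\kappa)} .$$
The right side is concave and nondecreasing in $u_j$. By Jensen's inequality, the sum in~\eqref{eq:rhostar} is at most $1/\gamma(d,\kappa)$. Theorem~\ref{thm:gamma}(ii) now gives attainability.

For a partition, let $q$ give mass $1/d$ to each block, and for each $j$ take $r$ equal to $1$ on the block of $j$ and $1/\kappa$ elsewhere. Then $r_j/r^Tq=1/\gamma(d,\kappa)$, so the bound on the sum is reached.

(ii) For $q\in\Delta_J$ and $j\in J$, the largest value of $r_jq_j/r^Tq$ over $r\in\Rscr_\kappa$ with $r^Tq>0$ is $f(q_j)$, where
\begin{equation}\label{eq:f}
f(t)=\frac{t}{t+(1-t)/\kappa}.
\end{equation}
It is reached at $r_j=1$ and $r_k=1/\kappa$ for $k\ne j$. As $f$ is concave on $(0,1]$, the specification $(\Rscr_\kappa,\rho_0)$ has $\Gamma_J=\rho_0|J|f(1/|J|)=\rho_0/\gamma(|J|,\kappa)$. This is nondecreasing in $|J|$, and Theorem~\ref{thm:gamma}(iii) applies.
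\end{IEEEproof}

\begin{example}
The games used in~\cite[Example IV.2]{kulkarni19} to prove that the VE has efficiency zero have wedge $(1+1/\varepsilon,1,\dots,1)$. Only the consumption of player 1 affects anybody else. The wedges of all games with this property lie in the plane spanned by $\one$ and $e_1$. So one refinement of the GNE has efficiency at least $1/2$ on all of them, whatever the number of players and the size of the externality. If $k$ given players exert externalities, the guarantee is $1/(k+1)$.
\end{example}

\begin{example}
For finite $\kappa$, a loss of $\varepsilon$ on $\Fscr'$ buys a gain of order $\sqrt\varepsilon$. Consider the single resource, and let $1<\kappa<\infty$, $\beta=(\kappa-1)/(N-1)$ and $0\le\varepsilon\le\beta/(1+\beta)$. Among incentive-based concepts with efficiency at least $1-\varepsilon$ on $\Fscr'$, the best guarantee $\rho_0$ over $\Fscr(\Rscr_\kappa)$ is
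$$\min\Big\{\gamma(N,\kappa),\ \frac1\kappa\big(\sqrt{1-\varepsilon}+\sqrt{\beta\varepsilon}\big)^2\Big\}.$$
Indeed, by Theorem~\ref{thm:gamma}(i) and~\eqref{eq:f}, the condition is $\sum_j\max\{(1-\varepsilon)q_j,\rho_0f(q_j)\}\le1$. By continuity it may be imposed on all probability vectors $q$. Choosing the second entry of every maximum gives $\rho_0\le\gamma(N,\kappa)$. Choosing it for at most $N-1$ indices of total mass $t$ gives, by concavity, a sum of at most $(1-\varepsilon)(1-t)+\rho_0\kappa t/(1+\beta t)$, with equality for $N-1$ equal masses. The remaining condition is therefore
$$\kappa\rho_0\le1-\varepsilon+\beta\varepsilon+\varepsilon/t+\beta(1-\varepsilon)t\qquad\forall t\in(0,1].$$
The infimum of the right side is $(\sqrt{1-\varepsilon}+\sqrt{\beta\varepsilon})^2$, approached as $t^2\to\varepsilon/(\beta(1-\varepsilon))\in[0,1]$.
\end{example}

\subsection{Prices that depend on shares}
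On the single resource, the optimal guarantee over $\Fscr(\Rscr_\kappa)$ is also delivered by a simple anonymous modification of the VE, in which the shadow price faced by a player rises with its share.

\begin{theorem}\label{thm:price}
Consider the single resource. Let $1\le\kappa<\infty$ and $\theta=N(\kappa-1)/(N+\kappa-1)$. For every $\Phi\in\Fscr$ there are $x$ and $\lambda$ such that
\begin{equation}\label{eq:price}
\one^Tx=C,\qquad0\le x_i\ \perp\ \lambda-\Big(1-\theta\frac{x_i}C\Big)\nabla_i\varphi_i(x)\ge0\quad\forall i\in\Nscr,
\end{equation}
where $\perp$ means that the product is zero. Every such $x$ is a GNE, with multipliers $\lambda_i=\lambda/(1-\theta x_i/C)$. If $\Phi\in\Fscr(\Rscr_\kappa)$, its efficiency is at least $\gamma(N,\kappa)$.
\end{theorem}
\begin{IEEEproof}
System~\eqref{eq:price} is the variational inequality of a continuous map on $\{x\ge0\mid\one^Tx=C\}$, so it has a solution. Given one, write $s=x/C$, $\omega_i=1-\theta s_i$, $g=g(x)$ and $\gamma=\gamma(N,\kappa)$. We have $\theta\gamma=1-1/\kappa$ and $1-\theta/N=1/(\kappa\gamma)$.

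Some $s_i$ is at most $1/N$. For this $i$ we have $\omega_i>0$, whence $\lambda>0$. Then every $\omega_i$ is positive, since either $s_i=0$ or $\omega_ig_i=\lambda$. Dividing by $\omega_i$ in~\eqref{eq:price} gives the optimality conditions of player $i$ with multiplier $\lambda_i$.

By the Cauchy--Schwarz inequality and $\sum_is_i^2\ge1/N$, for every $j$,
$$g^Ts=\lambda\sum_i\frac{s_i}{\omega_i}\ge\frac{\lambda}{\sum_is_i\omega_i}\ge\frac\lambda{1-\theta/N}\ge\kappa\gamma\,g_j\omega_j .$$
If $r=w(x)\in\Rscr_\kappa$, then $r_i\ge r_j/\kappa$ for all $i$, and so
$$\nabla\Theta(x)^Ts\ge r_j\Big[\frac{g^Ts}\kappa+\Big(1-\frac1\kappa\Big)g_js_j\Big]\ge\gamma\,r_jg_j(\omega_j+\theta s_j)=\gamma\nabla_j\Theta(x).$$
This holds for all $j$, so Lemma~\ref{lem:lin} applies with $\sigma=\gamma$.
\end{IEEEproof}

For $\kappa=1$, system~\eqref{eq:price} defines the VE. For $\kappa=(2N-1)/(N-1)$ we get $\theta=1$, and it has the form of the equilibrium conditions of proportional allocation with price anticipating bidders~\cite{johari04}. The reduction in the demand of large players that causes the efficiency loss there is, for this $\kappa$, an optimal protection against unknown externalities.

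\section{Conclusions}\label{sec:concl}
We characterized the worst case efficiencies that incentive-based solution concepts can attain in shared-constraint games satisfying Assumption~\ref{as}, over arbitrary families of classes defined by wedges. Refinements of the GNE attain all of them, and the single resource is the hardest constraint. On it, the zero worst case efficiency found in~\cite{kulkarni19} is shared by every incentive-based concept that is efficient without externalities, and we found the exact cost of avoiding it.

Our results concern scalar strategies. The general refinement comes from a fixed point theorem, and we have not addressed its computation. Mechanisms in which a player's message changes the allocations of others can elicit externalities. They need not be incentive-based, and our upper bounds do not cover them.

\appendix
We first verify~\eqref{eq:rep}. Let $v\ge0$ lie outside $\Cbb$, and choose $a$ with $a^Tv>\max_{z\in\Cbb}a^Tz$. Replacing $a$ by its positive part does not decrease the left side and, by free disposal, does not change the right side. Adding a small positive multiple of $\one$ preserves the strict inequality. Now $a>0$, and the right side is positive because $\Cbb$ has interior points. Rescaling $a$ makes it equal to one, which proves~\eqref{eq:rep}.

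\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
Clearly (c) implies (a). For the other implications, note that the blend~\eqref{eq:blend} satisfies
\begin{equation}\label{eq:id}
\sum_t\mu_t(r^t\circ c)^T\big(y-\rho(r^t)z^t\big)=(\bar r\circ c)^T(y-v)\qquad\forall c,y\in\Real^N.
\end{equation}

\emph{(a) implies (b), and the last assertion.} For $c>0$ and $r\ge0$ define the linear game $\Phi^{c,r}$ by
$$\varphi_i(x)=c_ix_i+\frac1{N-1}\sum_{k\ne i}(r_k-1)c_kx_k .$$
Its aggregate utility is $(r\circ c)^Tx$. Hence it satisfies Assumption~\ref{as}, its wedge is identically $r$, and $F\equiv-c$ regardless of $r$.

Suppose that a blend $v$ of points of $\Cbb$ lies outside $\Cbb$. By~\eqref{eq:rep} there is $a>0$ with $a^Tv>a^Ty$ for all $y\in\Cbb$. Put $c_j=a_j/\bar r_j>0$. Let $S$ be incentive-based. The set $S(\Phi^{c,r})$ does not depend on $r$. Pick an outcome in it, and let $y\in\Cbb$ be its mean. The right side of~\eqref{eq:id} is $a^T(y-v)<0$, so for some $t$,
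$$0\le(r^t\circ c)^Ty<\rho(r^t)\,(r^t\circ c)^Tz^t .$$
By linearity, the outcome has efficiency less than $\rho(r^t)$ in the game $\Phi^{c,r^t}$. Its efficiency is therefore less than $\rho_\alpha$ for some $\alpha$ with $r^t\in\Rscr_\alpha$. Since $\Phi^{c,r^t}\in\Fscr(\Rscr_\alpha)$, the concept $S$ violates the specification on this game.

\emph{(b) implies (c).} For $c>0$ let
$$X(c)=\{y\in\Cbb\mid(r\circ c)^T(y-\rho(r)z)\ge0\ \ \forall z\in\Cbb,\ \forall r\ge0\}.$$
This set is compact and convex. Suppose it is empty. By compactness, finitely many of its defining inequalities, indexed by pairs $(r^t,z^t)$, have no common solution in $\Cbb$. That is,
$$\max_{y\in\Cbb}\min_t\ (r^t\circ c)^T(y-\rho(r^t)z^t)<0 .$$
By the minimax theorem there are weights $\mu_t\ge0$ for which the left side of~\eqref{eq:id} has a negative maximum over $y\in\Cbb$. Discard the terms of weight zero, and add the term $(\one,0)$ with a positive weight so small that the maximum stays negative. Now $\bar r>0$, so the terms define a blend $v$, which lies in $\Cbb$ by (b). But~\eqref{eq:id} vanishes at $y=v$, a contradiction. Thus $X(c)\ne\emptyset$.

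Let $\Phi\in\Fscr$. The map $x\mapsto X(g(x))$ from $\Cbb$ to subsets of $\Cbb$ has nonempty convex values. Its graph is closed, because for each fixed $(r,z)$ the expression $(r\circ g(x))^T(y-\rho(r)z)$ is continuous in $(x,y)$. By Kakutani's theorem there is $x\in X(g(x))$, and this is a solution of (HVI). A maximizer of $\one^Ty$ over $\{y\in\Cbb\mid y\ge x\}$ has no coordinate that can be raised, so it is a GNE. Hence $S_\rho(\Phi)\ne\emptyset$. The solutions of (HVI) and the GNEs depend on $\Phi$ only through $F$, so $S_\rho$ is incentive-based.

Finally, let $\Phi\in\Fscr(\Rscr_\alpha)$ and $y\in S_\rho(\Phi)$, and let $x\le y$ solve (HVI). Taking $r=w(x)$ in (HVI), and using $\rho(w(x))\ge\rho_\alpha$, we get $\nabla\Theta(x)^Tx\ge\rho_\alpha\nabla\Theta(x)^Tz$ for all $z\in\Cbb$. By Lemma~\ref{lem:lin}, $\Theta(x)\ge\rho_\alpha\Theta^*$. Since $\nabla\Theta\ge0$ on the segment from $x$ to $y$, also $\Theta(y)\ge\rho_\alpha\Theta^*$.
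\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:half}}
\begin{IEEEproof}
Multiplying the $j$th coordinate of every $z^t$ by a positive constant multiplies $v_j$ by that constant. So we may assume $a_j=1$ for $j\in J$. In both parts we use that a stochastic matrix with positive entries has a stationary distribution with positive entries.

(i) Only the coordinates in $J$ matter. Terms whose $r^t$ vanishes on $J$ do not affect them, and we discard these terms. The sum $\sum_{j\in J}v_j$ is nondecreasing and continuous in the points $z^t$. It is therefore enough to bound it when, for every $t$, the numbers $z^t_j$, $j\in J$, are positive and sum to one. Define a square matrix indexed by the terms,
$$T_{ts}=\sum_{j\in J}z^t_j\,\frac{\mu_sr^s_j}{\bar r_j}.$$
Its entries are positive and its rows sum to one. Let $\pi>0$ be its stationary distribution. For $j\in J$ put $\nu_j=\sum_t\pi_tz^t_j>0$ and $q_j=\nu_j/\bar r_j$, and put $q_j=0$ for $j\notin J$. Stationarity says that
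$$\pi_s=\sum_t\pi_tT_{ts}=\mu_s\,(r^s)^Tq\qquad\forall s .$$
Substituting $\mu_t=\pi_t/(r^t)^Tq$ and $1/\bar r_j=q_j/\nu_j$ in~\eqref{eq:blend} gives, for $j\in J$,
$$v_j=\sum_t\frac{\pi_tz^t_j}{\nu_j}\ \rho(r^t)\frac{r^t_jq_j}{(r^t)^Tq}\le D_j(q),$$
because the coefficients $\pi_tz^t_j/\nu_j$ sum to one over $t$. As $q$ has support $J$, we obtain $\sum_{j\in J}v_j\le\Gamma_J$.

(ii) Fix $q\in\Delta_J$ and, for each $j\in J$, a vector $r^j\ge0$ with $(r^j)^Tq>0$. For $\varepsilon>0$ put $p^j=r^j+\varepsilon\one$. The matrix
$$P_{jk}=\frac{p^j_kq_k}{(p^j)^Tq},\qquad j,k\in J,$$
is stochastic with positive entries. Let $\pi>0$ be its stationary distribution and put $\mu_j=\pi_j/(p^j)^Tq$. Blend the terms $(r^j,e_j)$ of weight $\mu_j$ with the term $(\one,0)$ of weight $\varepsilon\sum_{j\in J}\mu_j$. Then $\bar r=\sum_{j\in J}\mu_jp^j>0$, and for $k\in J$,
$$\bar r_k=\frac1{q_k}\sum_{j\in J}\pi_jP_{jk}=\frac{\pi_k}{q_k},\qquad
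v_k=\frac{\mu_k\rho(r^k)r^k_k}{\bar r_k}=\rho(r^k)\frac{r^k_kq_k}{(r^k)^Tq+\varepsilon}.$$
Sum over $k\in J$ and let $\varepsilon\to0$. The vectors $r^k$ were chosen independently of each other, so the supremum of $a^Tv$ is at least $\sum_{k\in J}D_k(q)$. Taking the supremum over $q$ shows that it is at least $\Gamma_J$, and part (i) gives equality.
\end{IEEEproof}

\end{document}
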